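# Exact Convexity Thresholds for Structured Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ihler [2012] expressed the maximum expected utility of an influence diagram as an entropy maximization over the marginal polytope. Their program is convex under perfect recall, and its annealed version is convex at temperatures $\epsilon\ge1$. We replace both sufficient conditions by an exact criterion, valid for every diagram and for a separate temperature at each decision. The criterion is read from a *conflict graph* on the decisions, which we show is always perfect. The original dual is convex if and only if this graph has no edges. The annealed dual is convex for all state spaces if and only if $\epsilon\ge1-1/w$, where $w$ is the clique number. At or above this threshold, repeated marginalization converges to the optimal value at an explicit rate. Below it, person-by-person optima can be arbitrarily poor, and the problem is NP-hard on every fixed diagram in which each decision has a private observation.

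## 1 Introduction

A variational representation turns a probabilistic computation into an optimization problem, and much of its value depends on whether that problem is convex. For marginalization the exact representation always is. For *decision making*, the answer depends on who knows what.

*Influence diagrams* (IDs) describe such information structures, from a single planner with complete memory to a team acting on local observations. The main theorem of Liu and Ihler [2012] gives a variational form for the maximum expected utility (MEU) of any ID, and reduces it to a convex program under perfect recall. For other IDs they propose annealing from a temperature $\epsilon\ge1$, at which the program is convex. Later work found a concave variational objective for Markov decision processes [Lázaro-Gredilla et al., 2024] and an exact linear program for soluble diagrams [Parmentier et al., 2020]. These results concern problems that backward induction can solve. To our knowledge, it has remained unknown exactly which diagrams have a convex dual, and how far the others can be cooled before convexity is lost.

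We answer both questions. We give each decision its own weight in the dual, and show that the weights which keep the objective concave for all state spaces form the stable set polytope of a perfect graph determined by the diagram. The critical temperature is therefore $1-1/w$, where $w$ counts the effective number of agents. For two agents who each remember their own past, it is at most $1/2$, whatever the horizon and the utilities. The same boundary governs the global optimality of local search and, for diagrams with private observations, computational complexity.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 develops its algorithmic consequences, and Section 5 gives examples. Earlier work is compared in Section 6, and Section 7 concludes. The appendix contains the proofs.

## 2 Background

### 2.1 Graphical Models

Let $\boldsymbol x=(x_v)_{v\in V}$ range over a finite product space $\mathbb X=\prod_v\mathbb X_v$. Let $\mathcal I$ be a collection of subsets covering $V$, and write $\theta(\boldsymbol x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha)$. A positive distribution is *factorized* if its logarithm has this form. The undirected graph $G$ joins two variables whenever some $\alpha\in\mathcal I$ contains both.

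**Marginal Polytope.** The polytope $\mathbb M$ consists of the vectors $\boldsymbol\tau=(\tau_\alpha)_{\alpha\in\mathcal I}$ of marginals of distributions on $\mathbb X$. We write $\tau(\boldsymbol x)$ for the maximum entropy distribution with marginals $\boldsymbol\tau$, and compute entropies $H(\cdot\,;\boldsymbol\tau)$ under it. We use three standard facts.

- **(M1)** If $\boldsymbol\tau$ is in the relative interior of $\mathbb M$, then $\tau(\boldsymbol x)$ is factorized [Wainwright and Jordan, 2008, Section 3].
- **(M2)** $H(\boldsymbol x;\boldsymbol\tau)$ is continuous on $\mathbb M$, being concave and upper semicontinuous on a polytope [Rockafellar, 1970, Theorem 10.2].
- **(M3)** Let $K,C\subseteq V$ be disjoint, with all neighbors of $K$ in $K\cup C$. Then $x_K$ is independent of the remaining variables given $x_C$, under every factorized distribution and every $\tau(\boldsymbol x)$.

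For boundary points, (M3) holds because $\tau(x_K|x_C)\tau(x_{V\setminus K})$ has the same marginals as $\tau(\boldsymbol x)$, and would have larger entropy if the independence failed.

### 2.2 Influence Diagrams

An ID has a set $D\subseteq V$ of $m\ge1$ decision nodes, and its other nodes are chance nodes. Decision $i$ observes its parents $\mathrm{pa}(i)$ in a directed acyclic graph, and $\mathrm{fam}(i)=\{i\}\cup\mathrm{pa}(i)$. A strategy $\boldsymbol\delta$ consists of a conditional distribution $\delta_i(x_i|x_{\mathrm{pa}(i)})$ for each decision. The product of the utility and the chance probabilities is $\exp\theta(\boldsymbol x)$.

As in Liu and Ihler [2012], $\boldsymbol\theta$ may be arbitrary. Up to a constant, any $\boldsymbol\theta$ arises from uniform chance nodes and a multiplicative utility. Each $\mathrm{fam}(i)$ is included in $\mathcal I$, with a zero parameter if necessary, so families are cliques of $G$.

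**Weighted Expected Utility.** For $\boldsymbol\lambda\in[0,1]^D$, with $0^0=1$, define

$$\mathrm{EU}_\lambda(\boldsymbol\delta)=\sum_{\boldsymbol x}\exp(\theta(\boldsymbol x))\prod_{i\in D}\delta_i(x_i|x_{\mathrm{pa}(i)})^{\lambda_i},\qquad \Phi_\lambda=\log\max_{\boldsymbol\delta}\mathrm{EU}_\lambda(\boldsymbol\delta),$$

$$H_\lambda(\boldsymbol\tau)=H(\boldsymbol x;\boldsymbol\tau)-\sum_{i\in D}\lambda_iH(x_i|x_{\mathrm{pa}(i)};\boldsymbol\tau).$$

At $\boldsymbol\lambda=\mathbf 1$ we recover the expected utility $\mathrm{EU}$, and $\Phi_{\mathbf 1}=\log\mathrm{MEU}$. Theorem 3.1 of Liu and Ihler [2012] states that

$$\log\mathrm{MEU}=\max_{\boldsymbol\tau\in\mathbb M}\{\langle\boldsymbol\theta,\boldsymbol\tau\rangle+H_{\mathbf 1}(\boldsymbol\tau)\}.\tag{1}$$

Their *annealed dual* at temperature $\epsilon$ uses the weights $\lambda_i=1-\epsilon$.

**Perfect Recall.** An ID has perfect recall if its decisions can be ordered so that $\mathrm{fam}(j)\subseteq\mathrm{pa}(i)$ whenever $j$ precedes $i$. In this case, the second part of their theorem rewrites $H_{\mathbf 1}$ as a sum of conditional entropies of chance nodes, and (1) is a convex program.

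## 3 Convex Duality Forms of MEU

Convexity turns out to depend only on a pairwise relation between decisions. Let $K_i$ be the connected component of $i$ in $G\setminus\mathrm{pa}(i)$. Call a decision $j\ne i$ *relevant* to $i$ if $\mathrm{fam}(j)$ meets $K_i$. Two decisions *conflict* if each is relevant to the other.

The *conflict graph* $\Gamma$ has vertex set $D$ and an edge for each conflict. Its stable sets are called *conflict-free*. Let $w$ be the size of its largest clique, and put

$$\rho(\boldsymbol\lambda)=\max_{Q\text{ a clique of }\Gamma}\ \sum_{i\in Q}\lambda_i .$$

**Theorem 3.1.** *Consider any ID and any $\boldsymbol\lambda\in[0,1]^D$.*

*(a). We have*
$$\Phi_\lambda=\max_{\boldsymbol\tau\in\mathbb M}\{\langle\boldsymbol\theta,\boldsymbol\tau\rangle+H_\lambda(\boldsymbol\tau)\},\tag{2}$$
*and the conditionals $\tau^*(x_i|x_{\mathrm{pa}(i)})$ of any maximizer form a strategy that maximizes $\mathrm{EU}_\lambda$.*

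*(b). If $\rho(\boldsymbol\lambda)\le1$, the objective in (2) is concave on $\mathbb M$. Moreover, there are a probability distribution $\gamma$ on conflict-free sets $S$, and an ordering of $V$ for each $S$, such that*
$$H_\lambda(\boldsymbol\tau)=\sum_S\gamma_S\sum_{v\notin S}H(x_v|x_{\mathrm{pre}_S(v)};\boldsymbol\tau)\quad\text{for all }\boldsymbol\tau\in\mathbb M,\tag{3}$$
*where $\mathrm{pre}_S(v)$ is the set of predecessors of $v$ in the ordering for $S$.*

*(c). If $\rho(\boldsymbol\lambda)>1$ and every variable has at least $w+1$ states, the objective is not concave on $\mathbb M$. If $\lambda_i+\lambda_j>1$ for a conflicting pair, two states per variable suffice.*

*Proof.* See Appendices A and B. □

Part (a) is a routine extension of (1), and the new content lies in (b) and (c). Part (b) is proved by mixing conflict-free sets, while part (c) is proved from a single overloaded clique. On a general graph, such as a five-cycle, these two arguments would leave a gap. They meet here because conflict graphs are always perfect (Lemma A.2).

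Taking $\boldsymbol\lambda=\mathbf 1$ gives the exact replacement for perfect recall.

**Corollary 3.2.** *Suppose every variable has at least two states. The MEU dual (1) has a concave objective if and only if no two decisions conflict. In that case, for a suitable ordering of $V$,*
$$\log\mathrm{MEU}=\max_{\boldsymbol\tau\in\mathbb M}\Big\{\langle\boldsymbol\theta,\boldsymbol\tau\rangle+\sum_{v\notin D}H(x_v|x_{\mathrm{pre}(v)};\boldsymbol\tau)\Big\}.$$

Equal weights give the critical temperature.

**Corollary 3.3.** *Let $0\le\epsilon\le1$. The annealed dual has a concave objective if*
$$\epsilon\ge1-1/w,$$
*and this condition is necessary when every variable has at least $w+1$ states. The number $w$ equals the least number of conflict-free sets that partition $D$, and can be computed in polynomial time.*

*Proof.* Here $\rho(\boldsymbol\lambda)=(1-\epsilon)w$. Since $\Gamma$ is perfect, its chromatic number is $w$, which is computable in polynomial time [Grötschel et al., 1981]. □

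A conflict-free set behaves like one agent with sufficient memory (Lemma A.3). This is the sense in which $w$ is the effective number of agents.

## 4 Algorithms

A failure of concavity might be only a feature of the coordinates $\boldsymbol\tau$. This section shows that the boundary $\rho=1$ also governs properties that do not refer to these coordinates.

### 4.1 A Fixed Point Algorithm

Start from the uniform strategy $\boldsymbol\delta^0$ and iterate

$$\sigma^t(\boldsymbol x)\propto\exp(\theta(\boldsymbol x))\prod_{i\in D}\delta_i^t(x_i|x_{\mathrm{pa}(i)})^{\lambda_i},\qquad \delta_i^{t+1}=\sigma^t(x_i|x_{\mathrm{pa}(i)}).\tag{4}$$

Each step is one marginalization on $G$, in any elimination order. For $\boldsymbol\lambda=\mathbf 1$, this is the proximal update of Liu and Ihler [2012] with unit coefficient.

**Theorem 4.1.** *Let $0<\rho=\rho(\boldsymbol\lambda)\le1$ and $L=\sum_{i\in D}\lambda_i\log|\mathbb X_i|$. For every $\boldsymbol\theta$ and $t\ge0$,*
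$$\Phi_\lambda-\log\mathrm{EU}_\lambda(\boldsymbol\delta^t)\le\frac{L}{\sum_{s=0}^t\rho^{-s}}\le L\min\Big\{\rho^t,\frac1{t+1}\Big\}.$$

The rate is thus geometric above the critical temperature and $O(1/t)$ at it, uniformly over probabilities and utilities.

**Optimality Guarantees.** A strategy is *person-by-person optimal* if no change of a single policy increases $\mathrm{EU}_\lambda$.

**Theorem 4.2.** *Let $\boldsymbol\lambda\in(0,1)^D$. If $\rho(\boldsymbol\lambda)\le1$, every person-by-person optimal strategy maximizes $\mathrm{EU}_\lambda$. If $\rho(\boldsymbol\lambda)>1$ and every variable has at least $w+1$ states, then for every $C$ there are a parameter $\boldsymbol\theta$ and a person-by-person optimal $\boldsymbol\delta$ with $\Phi_\lambda-\log\mathrm{EU}_\lambda(\boldsymbol\delta)>C$.*

Both theorems are proved in Appendix C.

### 4.2 Limits of Efficient Algorithms

A *private observation* of a decision is a chance parent that no other decision observes, such as a sensor's own reading.

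**Theorem 4.3.** *Fix a diagram $(V,D,\mathrm{pa},\mathcal I)$ in which every decision has a private observation, and fix a rational $\boldsymbol\lambda\in[0,1]^D$. The input consists of the state spaces, positive rational tables $\exp\theta_\alpha$, and an accuracy $\eta$. If $\rho(\boldsymbol\lambda)\le1$, then $\Phi_\lambda$ can be computed within $\eta$ in time polynomial in the input size and $1/\eta$. If $\rho(\boldsymbol\lambda)>1$, this is impossible unless $\mathrm P=\mathrm{NP}$.*

Only the hardness statement uses private observations. Some such assumption is needed, since MEU with a fixed number of decisions that observe nothing can be solved by enumeration.

**Approximating MEU.** The convex program at the critical temperature also approximates the original problem, and the exponent in its guarantee is optimal in the worst case.

**Corollary 4.4.** *Suppose each decision has at most $k$ states, and run (4) with $\lambda_i=1/w$. Then*
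$$\log\mathrm{MEU}\le\Phi_\lambda\le\log\mathrm{EU}(\boldsymbol\delta^{t+1})+m\Big(1-\frac1w\Big)\log k+\frac{m\log k}{w(t+1)}.$$
*Conversely, let $w\ge2$ divide $m$, and let $\zeta>0$. There are $k$ and a fixed diagram with these values of $m$ and $w$ on which approximating MEU within a factor $k^{m(1-1/w)-\zeta}$ is NP-hard.*

The converse is a direct consequence of a theorem of Minzer and Zheng [2025]. Appendix D proves both results of this subsection.

## 5 Examples

**Unstructured Models.** If $V\in\mathcal I$, then $K_i=V\setminus\mathrm{pa}(i)$, so $j$ is irrelevant to $i$ exactly when $\mathrm{fam}(j)\subseteq\mathrm{pa}(i)$. Here $w=1$ means perfect recall, and the partition statement in Corollary 3.3 is the theorem of Dilworth [1950].

**Markov Decision Processes.** Take scopes $\{s_t,a_t,s_{t+1}\}$, a multiplicative utility, and $\mathrm{pa}(a_t)=\{s_t\}$. Perfect recall fails, but $s_t$ separates $a_t$ from all earlier families, so $w=1$. Corollary 3.2 and (M3) recover the concave planning entropy $H(s_1)+\sum_tH(s_{t+1}|s_t,a_t)$ of Lázaro-Gredilla et al. [2024].

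**Decentralized Teams.** Suppose $n$ agents act for $T$ steps, each remembering its own observations and actions. There are $nT$ decisions, but those of one agent are conflict-free. Hence $w\le n$, and the temperature $1-1/n$ suffices for every horizon and every factorization.

**Additive Utilities.** These enter through the selector variable of Liu and Ihler [2012], and our results apply to the enlarged model. The selector links the utility scopes, so it can create conflicts in a diagram that is soluble for additive utilities.

## 6 Related Works

Our relevance relation is an undirected counterpart of those of Lauritzen and Nilsson [2001] and Koller and Milch [2003], whose acyclicity defines soluble diagrams. The closest convexity theorem is that of Parmentier et al. [2020], who characterize solubility by convexity of the set of achievable moments on a rooted junction tree. Tractability at $w=1$ is in the spirit of these results, and we do not claim it as new. They do not treat the entropy objective or give thresholds for insoluble diagrams. Lee et al. [2021] use relevance to construct variational upper bounds, and Mauá et al. [2012] prove hardness of MEU at small treewidth.

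When no decision has parents, $\exp\Phi_\lambda$ is the $\ell^{p_1,\dots,p_m}$ norm of a nonnegative tensor, with $p_i=1/\lambda_i$. For connected $G$, our condition then becomes the Perron–Frobenius condition $\sum_i1/p_i\le1$ [Gautier et al., 2019]. Forkel et al. [2025] study sufficiently strong entropy regularization in decentralized control, for a different learning rule. Loh and Wibisono [2014] study concavity regions of reweighted Kikuchi entropies.

Several tools are borrowed. The mixture (3) follows the idea of tree reweighting [Wainwright et al., 2005]. Iteration (4) is a tempered form of planning by EM [e.g., Kumar and Zilberstein, 2010], and our telescoping analysis follows Arimoto [1972]. Storing one piece of information out of sight of each decision is adapted from secret sharing [Ito et al., 1987].

## 7 Conclusion

The convexity of the MEU dual is determined by the cliques of a perfect graph. This gives a necessary and sufficient condition in place of perfect recall, and an exact critical temperature. We leave two cases open. One is the concavity region when $w\ge3$ and some variables have at most $w$ states. The other is the complexity below the threshold for diagrams without private observations.

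## Appendix A: Structure of the Conflict Graph

Write $j\prec i$ if $K_j\subseteq K_i\setminus\{i\}$. This is a strict partial order on $D$.

**Lemma A.1.** *Let $i,j,l$ denote distinct decisions.*

1. *$j\prec i$ if and only if $j$ is relevant to $i$ and $i$ is not relevant to $j$. In particular, comparable decisions do not conflict.*
2. *If $i$ and $j$ both conflict with $l$, but not with each other, they are comparable.*
3. *If $j\prec i$, and $l$ conflicts with $j$ but not with $i$, then $l\prec i$.*

*Proof.* (1) If $j\prec i$, then $j\in K_i$ and $K_j$ avoids $\mathrm{fam}(i)$. Conversely, suppose $K_j$ avoids $\mathrm{fam}(i)$ and $\mathrm{fam}(j)$ meets $K_i$. Then $K_j$ is a connected set avoiding $\mathrm{pa}(i)$, and its vertex $j$ is equal or adjacent to a vertex of $K_i$. Hence $K_j\subseteq K_i$, and $i\notin K_j$.

(2) Otherwise, by (1), neither is relevant to the other. The clique $\mathrm{fam}(l)$ meets both $K_i$ and $K_j$, so $K_i\cup K_j$ is connected. It avoids $\mathrm{pa}(i)$, because $i$ is not relevant to $j$. Thus $j\in K_i$, a contradiction.

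(3) The set $\mathrm{fam}(l)$ meets $K_j\subseteq K_i$, so $l$ is relevant to $i$. Apply (1). □

We use two theorems on perfect graphs. A graph is perfect if and only if neither it nor its complement has an induced odd cycle of length at least five [Chudnovsky et al., 2006]. In a perfect graph, every nonnegative vector whose sum on each clique is at most one is a convex combination of indicators of stable sets [Chvátal, 1975].

**Lemma A.2.** *The graph $\Gamma$ is perfect. Hence, if $\rho(\boldsymbol\lambda)\le1$, then $\boldsymbol\lambda=\sum_S\gamma_S\mathbf 1_S$ for a probability distribution $\gamma$ on conflict-free sets.*

*Proof.* Suppose $v_0,\dots,v_{n-1}$ is an induced cycle of $\Gamma$ with $n\ge5$, indexed modulo $n$. By Lemma A.1(2), $v_t$ and $v_{t+2}$ are comparable for every $t$. After relabeling the cycle, assume $v_2\prec v_0$.

If $v_{t+2}\prec v_t$, then $v_{t+3}\prec v_t$ by Lemma A.1(3). This rules out $v_{t+1}\prec v_{t+3}$, which would make the conflicting pair $v_{t+1},v_t$ comparable. So $v_{t+3}\prec v_{t+1}$. By induction, $v_{t+2}\prec v_t$ for all $t$. This gives $v_0=v_{2n}\prec v_0$, which is impossible.

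Now suppose $u_0,\dots,u_{n-1}$ is an induced cycle of the complement, with $n\ge5$ odd. The nonconflicting decisions $u_t,u_{t+1}$ both conflict with $u_{t+3}$, so they are comparable. The directions of these comparisons cannot alternate around an odd cycle. Hence some $u_{t+1}$ lies between $u_t$ and $u_{t+2}$ in the order. The latter two are then comparable, although they conflict. □

**Lemma A.3.** *For each conflict-free set $S$ there is an ordering of $V$ such that*
$$\mathrm{pa}(i)\subseteq\mathrm{pre}_S(i)\subseteq V\setminus K_i\qquad(i\in S).$$
*Consequently, under any distribution covered by (M3), each $x_i$ with $i\in S$ is independent of its other predecessors given $x_{\mathrm{pa}(i)}$.*

*Proof.* List $S$ as $i_1,i_2,\dots$ in nonincreasing order of $|K_i|$. For $a<b$, the set $\mathrm{fam}(i_a)$ avoids $K_{i_b}$. Otherwise Lemma A.1(1) would give $i_a\prec i_b$, and so $|K_{i_a}|<|K_{i_b}|$.

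Now list $\mathrm{pa}(i_1),i_1,\mathrm{pa}(i_2),i_2,\dots$, omitting repetitions, and then the remaining variables. Nothing listed before the turn of $i_b$ belongs to $K_{i_b}$; in particular, $i_b$ itself has not appeared earlier. This proves the inclusions. The independence follows from (M3) with $K=K_i$ and $C=\mathrm{pa}(i)$. □

## Appendix B: Proof of Theorem 3.1

### B.1 Duality

For a distribution $p$, define $H_\lambda(p)$ using the entropies of $p$, and let
$$\mathrm{KL}_i(p\|\boldsymbol\delta)=\mathbb E_p\log\frac{p(x_i|x_{\mathrm{pa}(i)})}{\delta_i(x_i|x_{\mathrm{pa}(i)})}\ge0.$$
We write $\mathrm{KL}_i(p\|\sigma)$ when $\boldsymbol\delta$ consists of the conditionals of a distribution $\sigma$. Omitting terms with $\lambda_i=0$, put
$$A_\lambda(p,\boldsymbol\delta)=\mathbb E_p\theta+H(\boldsymbol x;p)+\sum_i\lambda_i\mathbb E_p\log\delta_i .$$
Let $\sigma_\delta\propto e^{\theta}\prod_i\delta_i^{\lambda_i}$. Expanding the divergences gives
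$$A_\lambda(p,\boldsymbol\delta)=\log\mathrm{EU}_\lambda(\boldsymbol\delta)-\mathrm{KL}(p\|\sigma_\delta)=\mathbb E_p\theta+H_\lambda(p)-\sum_i\lambda_i\mathrm{KL}_i(p\|\boldsymbol\delta).\tag{5}$$
Maximizing over $p$ and $\boldsymbol\delta$ in the two possible orders yields
$$\Phi_\lambda=\max_p\{\mathbb E_p\theta+H_\lambda(p)\},\tag{6}$$
and shows that the conditionals of a maximizing $p$ are optimal.

In (6), only $H(\boldsymbol x;p)$ depends on more than the marginals of $p$. Replacing $p$ by the maximum entropy distribution with the same marginals proves (a). The proof of (6) also applies when $e^\theta$ has zeros but is not identically zero, with $A_\lambda=-\infty$ whenever $\mathrm{EU}_\lambda(\boldsymbol\delta)=0$.

### B.2 Sufficiency

**Lemma B.1.** *For every distribution $p$ and every factorized $\sigma$,*
$$\sum_i\lambda_i\mathrm{KL}_i(p\|\sigma)\le\rho(\boldsymbol\lambda)\,\mathrm{KL}(p\|\sigma).$$

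*Proof.* By scaling and Lemma A.2, it suffices to prove $\sum_{i\in S}\mathrm{KL}_i(p\|\sigma)\le\mathrm{KL}(p\|\sigma)$ for conflict-free $S$. In the ordering of Lemma A.3,
$$\mathrm{KL}(p\|\sigma)=\sum_{v\in V}\mathbb E_p\log\frac{p(x_v|x_{\mathrm{pre}_S(v)})}{\sigma(x_v|x_{\mathrm{pre}_S(v)})},$$
and every term is nonnegative. For $v=i\in S$, the denominator equals $\sigma(x_i|x_{\mathrm{pa}(i)})$. That term is therefore
$$\mathrm{KL}_i(p\|\sigma)+H(x_i|x_{\mathrm{pa}(i)};p)-H(x_i|x_{\mathrm{pre}_S(i)};p)\ \ge\ \mathrm{KL}_i(p\|\sigma).\qquad\square$$

*Proof of Theorem 3.1(b).* By Lemma A.3 and the entropy chain rule, the inner sum in (3) equals $H_{\mathbf 1_S}(\boldsymbol\tau)$. Averaging with the weights of Lemma A.2 proves (3).

For concavity, take $\boldsymbol\tau'$ in the relative interior of $\mathbb M$. Then $\sigma=\tau'(\boldsymbol x)$ is factorized by (M1). For any $\boldsymbol\tau\in\mathbb M$, Lemma B.1 with $p=\tau(\boldsymbol x)$ and $\rho(\boldsymbol\lambda)\le1$ gives
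$$H_\lambda(\boldsymbol\tau)\le\mathbb E_p\Big[-\log\sigma(\boldsymbol x)+\sum_i\lambda_i\log\sigma(x_i|x_{\mathrm{pa}(i)})\Big].$$
The right side is linear in $\boldsymbol\tau$, and equality holds at $\boldsymbol\tau'$. Thus $H_\lambda$ is a pointwise minimum of linear functions on the relative interior. By (M2), it is concave on all of $\mathbb M$. □

### B.3 Necessity

**Lemma B.2.** *Let $Q$ be a clique of $\Gamma$ with $|Q|\ge2$. Suppose every variable has at least $|Q|+1$ states, or that $|Q|=2$ and every variable has at least two. Then there are configurations $\boldsymbol x^0,\dots,\boldsymbol x^r$, with $r\ge1$, such that:*

1. *for each $i\in Q$, their restrictions to $\mathrm{fam}(i)$ are pairwise distinct;*
2. *for each $i\in Q$, some $\boldsymbol x^a$ with $a\ge1$ agrees with $\boldsymbol x^0$ on $\mathrm{pa}(i)$;*
3. *if $x_\alpha\in\{x^0_\alpha,\dots,x^r_\alpha\}$ for every $\alpha\in\mathcal I$, then $\boldsymbol x\in\{\boldsymbol x^0,\dots,\boldsymbol x^r\}$.*

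*Proof.* We first choose connected sets $B_1,\dots,B_r$ such that, for each $i\in Q$, the set $\mathrm{fam}(i)$ meets all of them and $\mathrm{pa}(i)$ misses at least one. The sets $K_i$, $i\in Q$, have these properties.

For $Q=\{i,j\}$, we can instead choose disjoint sets. Take a path $P$ in $K_i$ from $i$ to $\mathrm{fam}(j)$, stopped at its first vertex in $\mathrm{fam}(j)$. Define $P'$ symmetrically. If the paths are disjoint, use $P$ and $P'$.

If they share a vertex $u$, use the single set formed by their initial segments up to $u$. The segment of $P$ avoids $\mathrm{pa}(i)$ because it lies in $K_i$. It avoids $\mathrm{pa}(j)$ because $u\in K_j$ and its earlier vertices are outside $\mathrm{fam}(j)$. The same holds for $P'$. Their union is therefore connected, contains $i$ and $j$, and misses both parent sets.

Let $\boldsymbol x^0=\mathbf 0$, and let $\boldsymbol x^a$ have the symbol $a$ on $B_a$ and $0$ elsewhere. Variable $v$ uses $1+|\{a:v\in B_a\}|$ symbols, which we identify with distinct states of $\mathbb X_v$. Properties 1 and 2 follow from the choice of the sets.

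For property 3, suppose $x_v=a\ne0$. Then $v\in B_a$, and $x_\alpha=x_\alpha^a$ for every $\alpha\ni v$. By connectivity, $\boldsymbol x$ equals $a$ throughout $B_a$. It therefore agrees with $\boldsymbol x^a$ on $\mathrm{fam}(i)$ for $i\in Q$. By property 1, no second nonzero symbol can occur, so $\boldsymbol x=\boldsymbol x^a$. □

*Proof of Theorem 3.1(c).* Choose a clique $Q$ with $\Lambda=\sum_{i\in Q}\lambda_i>1$, taking the given pair for the second assertion. Apply Lemma B.2. Let $p_\xi$ give mass $\xi$ to $\boldsymbol x^0$ and mass $(1-\xi)/r$ to each other $\boldsymbol x^a$. Its marginal vector $\boldsymbol\tau_\xi$ is affine in $\xi$. By properties 1 and 3, $p_\xi$ is the only distribution with these marginals.

For $B\subseteq V$, set $e_B=1$ if $x_B^0\notin\{x_B^1,\dots,x_B^r\}$, and $e_B=0$ otherwise. As $\xi\downarrow0$,
$$H(x_B;p_\xi)=H(x_B;p_0)+e_B\,\xi\log(1/\xi)+O(\xi).$$
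We have $e_V=1$. The difference $e_{\mathrm{fam}(i)}-e_{\mathrm{pa}(i)}$ is nonnegative for every decision, and equals one for $i\in Q$. Hence
$$H_\lambda(\boldsymbol\tau_\xi)-H_\lambda(\boldsymbol\tau_0)\le(1-\Lambda)\,\xi\log(1/\xi)+O(\xi).$$
Concavity would bound the left side below by $\xi\,[H_\lambda(\boldsymbol\tau_1)-H_\lambda(\boldsymbol\tau_0)]$. This fails for small $\xi$. □

## Appendix C: Convergence and Local Optima

*Proof of Theorem 4.1.* Let $p^*$ maximize (6), and put
$$g_t=\Phi_\lambda-\log\mathrm{EU}_\lambda(\boldsymbol\delta^t),\qquad R_t=\sum_i\lambda_i\mathrm{KL}_i(p^*\|\boldsymbol\delta^t).$$
Each $\sigma^t$ is factorized. Equation (5) and Lemma B.1 give
$$g_t=R_t-\mathrm{KL}(p^*\|\sigma^t),\qquad R_{t+1}\le\rho\,\mathrm{KL}(p^*\|\sigma^t).\tag{7}$$
Thus $\rho^{-s}g_s\le\rho^{-s}R_s-\rho^{-(s+1)}R_{s+1}$. Summing, and using that $\boldsymbol\delta^0$ is uniform,
$$\sum_{s=0}^t\rho^{-s}g_s\le R_0\le L.$$
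The theorem follows because $g_t$ is nonincreasing. Indeed, by (5),
$$\log\mathrm{EU}_\lambda(\boldsymbol\delta^t)=A_\lambda(\sigma^t,\boldsymbol\delta^t)\le A_\lambda(\sigma^t,\boldsymbol\delta^{t+1})\le\log\mathrm{EU}_\lambda(\boldsymbol\delta^{t+1}).\qquad\square\tag{8}$$

*Proof of Theorem 4.2.* We first show that the person-by-person optima are exactly the positive fixed points of (4). With the other policies fixed,
$$\mathrm{EU}_\lambda(\boldsymbol\delta)=\sum_{x_{\mathrm{fam}(i)}}f_i(x_{\mathrm{fam}(i)})\,\delta_i(x_i|x_{\mathrm{pa}(i)})^{\lambda_i}$$
for some $f_i\ge0$. If $f_i>0$, Hölder's inequality gives the unique best response $\delta_i\propto f_i^{1/(1-\lambda_i)}$, which is positive.

Order the decisions topologically. If the policies before $i$ are positive, then $f_i>0$, because any value of $x_{\mathrm{fam}(i)}$ can be completed by giving the later decisions, in order, values of positive probability. By induction, every person-by-person optimum is positive. For positive $\boldsymbol\delta$, we have $\sigma_\delta(x_i|x_{\mathrm{pa}(i)})\propto f_i\delta_i^{\lambda_i}$. This equals $\delta_i$ exactly when $\delta_i$ is the best response, which proves the claim.

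Suppose $\rho(\boldsymbol\lambda)\le1$. The relations (7) hold from any positive starting strategy. At a fixed point $R_{t+1}=R_t$, so they give $g_t\le0$, and the strategy is optimal.

Suppose $\rho(\boldsymbol\lambda)>1$, and take $Q$, $\Lambda$ and $p_\xi$ from Appendix B.3, with $0<\xi<1$. For any $j\in Q$, Lemma B.2 gives
$$p_\xi(\boldsymbol x)=p_\xi(x_{\mathrm{fam}(j)})\prod_{\alpha\in\mathcal I}\mathbf 1\big[x_\alpha\in\{x^0_\alpha,\dots,x^r_\alpha\}\big].$$
Replace the zeros in these factors by $\kappa>0$ and normalize. The resulting factorized $\sigma$ tends to $p_\xi$ as $\kappa\to0$. Define
$$\delta_i=\sigma(x_i|x_{\mathrm{pa}(i)}),\qquad\theta=\log\sigma-\sum_i\lambda_i\log\delta_i.$$
Then $\boldsymbol\delta$ is a positive fixed point with $\mathrm{EU}_\lambda(\boldsymbol\delta)=1$. The strategy that always plays $x_D^0$ has value at least
$$e^{\theta(\boldsymbol x^0)}\ge\sigma(\boldsymbol x^0)\prod_{i\in Q}\sigma(x_i^0|x^0_{\mathrm{pa}(i)})^{-\lambda_i}.$$
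Properties 1 and 2 give $p_\xi(x_i^0|x^0_{\mathrm{pa}(i)})\le r\xi/(1-\xi)$ for $i\in Q$. As $\kappa\to0$, the right side therefore tends to a limit of at least $\xi^{1-\Lambda}((1-\xi)/r)^\Lambda$. This is unbounded as $\xi\to0$. □

## Appendix D: Complexity

### D.1 Proof of Theorem 4.3

**The tractable case.** Since the diagram is fixed, $|\mathbb X|$ is polynomial in the input size. Run (4) with rounding, choosing $\boldsymbol\delta^{t+1}$ to be a positive rational strategy with
$$\delta_i^{t+1}\ge e^{-\kappa}\sigma^t(x_i|x_{\mathrm{pa}(i)}).$$
Entries of $O(\log(|\mathbb X|/\kappa))$ bits suffice: evaluate the conditionals numerically, mix in a small multiple of the uniform policy, and round.

The identity in (7) is unchanged, and now $R_{t+1}\le\mathrm{KL}(p^*\|\sigma^t)+m\kappa$. Summation gives $\min_{t<T}g_t\le L/T+m\kappa$. Take $T=1+\lceil3L/\eta\rceil$ and $\kappa=\eta/(3m)$. Evaluate each $\log\mathrm{EU}_\lambda(\boldsymbol\delta^t)$ within $\eta/3$, and return the largest value.

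**The reduction.** Let $Q$ be a clique of weight $\Lambda>1$. Discard its members of weight zero, and call the others $1,\dots,r$. Then $r\ge2$. Choose a private observation $z_i$ for every $i\in D$. For distinct decisions $i,j$,
$$\mathrm{fam}(i)\cap K_j\ne\emptyset\quad\Longrightarrow\quad z_i\in K_j,\tag{9}$$
because $z_i$ lies in the clique $\mathrm{fam}(i)$ and outside $\mathrm{pa}(j)$.

Deciding whether a cubic graph has a proper edge coloring with three colors is NP-complete [Holyer, 1981]. Given a cubic graph on $n$ vertices, let $\Omega$ consist of the tuples $(y,s_1,\dots,s_r)$ in which $s_1$ is an edge, $y$ is an endpoint of $s_1$, and $s_2,\dots,s_r\in\mathbb Z_3$. Put $N=n3^{r-1}$, so that $|\Omega|=3N$.

Encode a tuple as a configuration by storing $(s_j:j\in Q,\ v\in K_j)$ at each variable $v$, and also storing $y$ at $z_1$. Let $\exp\theta_\alpha$ be the indicator that $x_\alpha$ is the restriction of some encoding. These tables have polynomial size. Their product is the indicator of the set of encodings: connectivity of $K_j$ forces all copies of $s_j$ to agree, and the factor on $\mathrm{fam}(1)$ forces $y$ to be an endpoint of $s_1$. The encoding is injective, so (6) becomes a maximization over distributions $p$ on $\Omega$.

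By (9), everything stored at a decision $i\notin Q$ is also stored at $z_i$, so its conditional entropy vanishes. For $i\in Q$, the parents of $i$ store every $s_j$ except $s_i$, and they store $y$ exactly when $i=1$. The node $i$ stores $s_i$ and not $y$. Writing $s_{-i}=(s_j)_{j\ne i}$, we obtain
$$\Phi_\lambda=\max_p\Big\{H(p)-\sum_{i=1}^r\lambda_ih_i\Big\},\qquad h_1=H(s_1|y,s_{-1}),\quad h_i=H(s_i|s_{-i})\ \ (i\ge2).$$

For each $i\in Q$ we have $H(p)\le\log N+h_i$. For $i=1$, this holds because $(y,s_{-1})$ takes $N$ values. For $i\ge2$, it holds because $s_{-i}$ takes $N/2$ values and $y$ takes two values given $s_1$. Averaging with weights $\lambda_i/\Lambda$ gives
$$H(p)-\sum_{i=1}^r\lambda_ih_i\le\log N-\Big(1-\frac1\Lambda\Big)\sum_{i=1}^r\lambda_ih_i.\tag{10}$$

**Colorable graphs.** Given a proper coloring $\varphi$ by $\mathbb Z_3$, let $p$ be uniform on the $N$ tuples with $s_2+\dots+s_r=\varphi(s_1)$. Each vertex has exactly one edge of each color, so $h_1=0$. The other $h_i$ vanish by the linear constraint. Thus $\Phi_\lambda=\log N$.

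**Non-colorable graphs.** We show that, for large $n$, the inequality $\Phi_\lambda\ge\log N-N^{-3}$ forces a coloring to exist. For a maximizing $p$, it implies $H(p)\ge\log N-N^{-3}$ and, by (10), $h_1+h_2=O(N^{-3})$.

For each $(y,s_{-1})$, choose a most likely edge $s_1$ at $y$, and let $\Omega_1$ be the set of resulting tuples. For each $s_{-2}$, choose a most likely $s_2$, and let $\Omega_2$ be the set of resulting tuples, with either endpoint $y$. Choices under conditions of probability zero are arbitrary. Both sets have $N$ elements. Every distribution $\pi$ satisfies $1-\max\pi\le-\log\max\pi\le H(\pi)$, so $p(\Omega\setminus\Omega_i)\le h_i$ for $i=1,2$.

If $\Omega_1\ne\Omega_2$, their intersection has at most $N-1$ elements, and its complement has probability $b=O(N^{-3})$. With $h_{\mathrm{bin}}$ the binary entropy,
$$H(p)\le\log(N-1)+h_{\mathrm{bin}}(b)+b\log(3N)\le\log N-\frac1N+O(N^{-3}\log N).$$
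This is a contradiction for large $n$, so $\Omega_1=\Omega_2$.

Color each edge $e$ by the value of $s_2$ chosen for $s_1=e$ and $s_3=\dots=s_r=0$. Two edges of the same color at a vertex $y$ would give two tuples of $\Omega_2=\Omega_1$ with the same $(y,s_{-1})$. The definition of $\Omega_1$ excludes this, so the coloring is proper.

**Positive tables.** Replace every zero table entry by $N^{-4}/|\mathbb X|$. Each value of $\mathrm{EU}_\lambda$ rises by at most $N^{-4}$. A point mass in (6) shows that $\Phi_\lambda\ge0$, so $\Phi_\lambda$ also rises by at most $N^{-4}$. Accuracy $\eta=N^{-4}$ therefore decides colorability for all large $n$. □

### D.2 Proof of Corollary 4.4

The first inequality follows from $\delta_i^{\lambda_i}\ge\delta_i$. By (5) and (8),
$$\begin{aligned}\log\mathrm{EU}(\boldsymbol\delta^{t+1})&\ge A_{\mathbf 1}(\sigma^t,\boldsymbol\delta^{t+1})\\&=A_\lambda(\sigma^t,\boldsymbol\delta^{t+1})-\Big(1-\frac1w\Big)\sum_iH(x_i|x_{\mathrm{pa}(i)};\sigma^t)\\&\ge\log\mathrm{EU}_\lambda(\boldsymbol\delta^t)-m\Big(1-\frac1w\Big)\log k.\end{aligned}$$
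Theorem 4.1 with $\rho=1$ now gives the second inequality.

For the converse, consider constraint satisfaction instances over an alphabet of size $k$, with each constraint on $w$ distinct variables. Let $\mathrm{val}$ be the largest fraction of constraints that one assignment satisfies. By Minzer and Zheng [2025, Theorem 1.4], for every $\beta>0$ and sufficiently large $k$, it is NP-hard to distinguish $\mathrm{val}\ge1/2$ from $\mathrm{val}\le k^{-(1-\beta)(w-1)}$.

Let a chance node $e$ select a uniformly random constraint, and let a chance node $y_j$ name its $j$th variable. Decision $a_j$ observes only $y_j$. The utility indicates whether $(a_1,\dots,a_w)$ satisfies $e$. These $w$ decisions conflict pairwise.

An assignment gives a strategy, so $\mathrm{val}\le\mathrm{MEU}$. Conversely, an optimal strategy can be taken deterministic, since $\mathrm{EU}$ is linear in each policy. Assign each variable the answer of an independent, uniformly chosen agent. With probability $w^{-w}$, the $j$th variable of a given constraint uses agent $j$ for every $j$. Hence $\mathrm{MEU}\le w^w\,\mathrm{val}$.

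Take $m/w$ disjoint copies with the product utility. The largest clique still has size $w$, and the MEU values in the two cases differ by a factor of at least
$$\Big(\frac{k^{(1-\beta)(w-1)}}{2w^w}\Big)^{m/w}.$$
For small $\beta$ and large $k$, this exceeds $2k^{m(1-1/w)-\zeta}$. Finally, replacing zero table entries by $k^{-m}/|\mathbb X|$ raises MEU by at most $k^{-m}$, which loses at most a factor of two in the gap. □
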